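\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\title{Bayesian Community Detection When the Block Model Is Wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We fit the ordinary Bayesian stochastic block model, with Dirichlet and beta priors and a Poisson prior on the number of classes, to a sparse network whose communities are not homogeneous. The network may be degree-corrected, popularity-adjusted, or generated by any positive analytic kernel on a compact latent space. We show that the posterior cuts the communities into pieces without mixing them: up to an additive term that is polylogarithmic at logarithmic degree, the number of misplaced nodes has the optimal exponent. If the beta prior is truncated just above zero, then no node is misplaced as soon as exact recovery is information-theoretically possible, and the communities can be read off the posterior co-clustering probabilities. The procedure uses no knowledge of the form of the heterogeneity.
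\end{abstract}

\section{Introduction}

In the stochastic block model (SBM) of \citet{Holland}, the members of a community are interchangeable. In observed networks they seldom are, and the consequences for community detection can be severe. A block model fitted to a network with unequal degrees tends to separate the well-connected nodes from the others, and to miss the communities \citep{Karrer,Zhao}. The usual remedy is to enlarge the model. This has led to the degree-corrected SBM \citep{Karrer} and the popularity-adjusted block model \citep{Sengupta}, each with its own methods and its own theory.

An example of \citet{vdP} points to another remedy. They studied the posterior mode under the Dirichlet and beta priors of \citet{Nowicki}, and proved that it recovers the labels of a true SBM exactly if the number of classes is known and the expected degree is of larger order than $\log^2n$. On Zachary's karate club their estimator with two classes separates the leaders from the other members, and bears no relation to the two factions. With four classes, it divides each faction into a core and a remainder, and almost no member is put with the wrong faction. The misspecified model found the communities once it was given spare classes. In their discussion they propose to let the posterior determine the number of classes, through the Poisson prior of \citet{McDaid}.

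We show that under this prior the outcome with four classes is the rule, and that the wrong model loses nothing to first order. Let the network have $n$ nodes and degrees of order $\la$, and let each community be an arbitrary compact set of latent positions. No method can misplace fewer than $n\exp(-(1+o(1))D\la)$ nodes, where $D$ is a Chernoff--Hellinger divergence between the communities. We prove that the posterior of the plain SBM attains this rate, and that with a slightly truncated beta prior it attains the exact recovery threshold $D\la=\log n$. One posterior does this for the degree-corrected model, the popularity-adjusted model, all positive kernels of finite rank, and smooth latent space models.

Earlier guarantees for the labels in the Bayesian SBM assume that the block model is true \citep{vdP,Geng,Waaij,Jiang,CL}. Block models have also been used to approximate general kernels \citep{Wolfe,Klopp,GvdVZ}. Those results concern the average error in the edge probabilities, which is too coarse to give exponential error rates or exact recovery. Optimal rates under heterogeneity are known for procedures built on the correct model \citep{GMZZ18,Dreveton}. For independent observations, the idea of fitting too many mixture components and merging them is well established \citep{Baudry,Aragam}. We know of no earlier result showing that a misspecified block model reaches an optimal error exponent or a sharp threshold in this way. A closer comparison follows the theorems in Section~\ref{sec:results}.

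Section~\ref{sec:model} describes the networks that we consider. Section~\ref{sec:bayes} introduces the prior, relates it to the true distribution, and states the results. Section~\ref{sec:app} specializes them to some familiar models, and Section~\ref{sec:disc} lists what remains open. The proofs are in the Appendix.

\section{Networks with Heterogeneous Communities}\label{sec:model}

Let $\mu$ be a probability measure on $\mathbb R^d$ whose support $\X$ is the union of $K_0\ge2$ disjoint nonempty compact sets $\X_1,\dots,\X_{K_0}$, the \emph{communities}. Let $W:\X\times\X\to[w_-,w_+]$ be symmetric and Lipschitz, with $w_->0$. The adjacency matrix $A$ of a graph on $n$ nodes is generated as follows.
\begin{enumerate}
\item The nodes receive independent positions $X_1,\dots,X_n$ with law $\mu$. The label $Z_i$ is the index $a$ for which $X_i\in\X_a$.
\item Given $X$, the $A_{ij}$ with $i<j$ are independent Bernoulli variables with means $\rho\,W(X_i,X_j)$.
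\end{enumerate}
Only $\rho$ depends on $n$. We put $\la=n\rho$ and assume throughout that
\[
\la\to\infty,\qquad \la=n^{o(1)}.
\]
The SBM is the case in which every $\X_a$ is a single point. We call $W$ \emph{analytic} if it is the restriction of a real-analytic function on a neighbourhood of $\X\times\X$. No regularity is required of $\mu$ or of the shapes of the communities.

For $t\in[0,1]$ let $h_t(u,v)=tu+(1-t)v-u^tv^{1-t}$. The Chernoff--Hellinger divergence of \citet{AS} between two positions, and its least value across communities, are
\begin{equation}\label{eq:D}
D(x,y)=\max_{0\le t\le1}\int h_t\bigl(W(x,z),W(y,z)\bigr)\,d\mu(z),\qquad
D=\min_{a\ne b}\ \min_{x\in\X_a,\,y\in\X_b}D(x,y).
\end{equation}
We assume that $D>0$. By compactness, this says only that $W(x,\cdot)\ne W(y,\cdot)$ whenever $x$ and $y$ lie in different communities.

\section{The Bayesian Block Model under Misspecification}\label{sec:bayes}

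We specify the prior in Section~\ref{sec:prior}, and show in Section~\ref{sec:link} that it gives enough weight to the true distribution. Section~\ref{sec:purity} defines the loss, and Section~\ref{sec:results} contains the theorems.

\subsection{The prior}\label{sec:prior}

The fitted model knows nothing of $\mu$, $W$, $\rho$, $d$ or $K_0$. Its parameter is $\theta=(K,\pi,P)$, where $K$ is Poisson with mean one, conditioned to be positive. Given $K$, for fixed $\alpha,\beta_1,\beta_2>0$,
\begin{align*}
\pi&\sim\mathrm{Dir}(\alpha,\dots,\alpha), & P_{cc'}&\overset{iid}{\sim}\mathrm{Beta}(\beta_1,\beta_2),\quad 1\le c\le c'\le K,\\
e_i\mid\theta&\overset{iid}{\sim}\pi, & A_{ij}\mid\theta,e&\overset{ind}{\sim}\mathrm{Bernoulli}(P_{e_ie_j}),\quad i<j,
\end{align*}
with $P$ symmetric and independent of $\pi$. This is the \emph{standard prior}. The \emph{truncated prior} differs from it only in that each $P_{cc'}$ is conditioned to exceed
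\[
\omega_n=\frac{\log n}{n\log\log n}.
\]
This removes a mass $n^{-\beta_1+o(1)}$ from each beta distribution, and involves no unknown quantity.

We write $\Pi(\cdot\mid A)$ for the posterior of $(\theta,e)$. The word \emph{class} always refers to the fitted labelling $e$, and the word \emph{community} to the true labelling $Z$.

\subsection{Closeness to a block model}\label{sec:link}

Let $p$ be the true probability mass function of the graph, with $X$ integrated out, and let $q$ be its marginal mass function in the Bayesian model. Put $\Delta=\la\log n$ and, for a large constant $C_0$,
\begin{equation}\label{eq:L}
L=\begin{cases}C_0\,(\la\log^2n)^{2d}\log n,&\text{if $W$ is analytic},\\
C_0\,n^{2d/(2d+1)}\la\log n,&\text{otherwise.}\end{cases}
\end{equation}
In the analytic case $L=n^{o(1)}$, and $L$ is at most a power of $\log n$ if $\la$ is.

\begin{lem}\label{lem:evidence}
Under the standard prior, for all large $n$, every graph $A$ with maximal degree at most $\Delta$ satisfies $q(A)\ge \ee^{-L}p(A)$. The same holds under the truncated prior if $\liminf\la/\log n>0$.
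\end{lem}

A block model with few classes is a poor approximation of the kernel $W$. The lemma rests on the fact that it can nevertheless be a very good approximation of the \emph{law of the graph}. We obtain it by matching moments of $\mu$, as \citet{GvdV01} did for normal mixtures.

Let $\QQ$ be the joint law of $(\theta,e,A)$ in the Bayesian model. Let $\PP$ be the joint law of $(X,A,\theta,e)$ when $(X,A)$ is generated as in Section~\ref{sec:model} and $(\theta,e)$ is then drawn from $\Pi(\cdot\mid A)$. The two laws have the same conditional distribution of $(\theta,e)$ given $A$. Hence every event $E$ defined in terms of $(\theta,e,A)$ satisfies
\begin{equation}\label{eq:transfer}
\PP(E,\ \text{all degrees}\le\Delta)\le \ee^L\,\QQ(E,\ \text{all degrees}\le\Delta).
\end{equation}
This is an instance of remote contiguity in the sense of \citet{Kleijn}. It shows that the classes of a posterior draw pass every goodness-of-fit check that genuine SBM classes fail with probability $\ee^{-2L}$.

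\subsection{Purity}\label{sec:purity}

The posterior will in general use more than $K_0$ classes. We therefore measure the error of a labelling by its \emph{impurity}
\[
\ell(e,Z)=\min_{\sigma}\#\{i:\sigma(e_i)\ne Z_i\},
\]
where $\sigma$ ranges over all maps from classes to communities. This is the number of nodes outside the majority community of their class. It is zero exactly when every community is a union of classes.

Small impurity is informative only if there are few classes, and our results bound $K$ as well. Proposition~\ref{prop:lower} shows that with few classes purity is as hard to achieve as ordinary recovery.

To decide from the data which classes belong together, we use the co-clustering probabilities $S_{ij}=\Pi(e_i=e_j\mid A)$, a routine output of posterior sampling. Let $\bar d$ be the observed average degree and let $\tau>0$.
\begin{enumerate}
\item Link $i$ and $j$ if $S_{ij}\ge \ee^{-\tau\bar d}$. Call the connected components with at least $n/\log n$ nodes \emph{cores}.
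\item Add every other node $i$ to the core $\mathcal C$ that maximizes $\sum_{j\in\mathcal C}S_{ij}$.
\end{enumerate}
We call the result the \emph{merged partition}.

\subsection{Results and assumptions}\label{sec:results}

In the posterior probabilities below, $Z$ is held at its true value.

\begin{thm}[error rate]\label{thm:rate}
Under the standard prior, for every $\eps>0$ there is a constant $C$ such that
\[
\Pi\Bigl(K\le 2L,\ \ \ell(e,Z)\le n\ee^{-(D-\eps)\la}+CL\ \Big|\ A\Bigr)\to1\quad\text{in probability}.
\]
\end{thm}

\begin{thm}[strong consistency]\label{thm:strong}
Let $W$ be analytic, and assume that either
\begin{enumerate}[label=(\roman*)]
\item the prior is truncated and $\liminf D\la/\log n>1$, or
\item the prior is standard and $\la\ge\log^3n$.
\end{enumerate}
Then there is a constant $\gamma>0$ such that $\Pi\bigl(\ell(e,Z)>0\mid A\bigr)\le \ee^{-\gamma\la/2}$ with probability tending to one.
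\end{thm}

\begin{thm}[recovery of the communities]\label{thm:merge}
In the setting of Theorem~\ref{thm:strong}, suppose that every $\X_a$ is connected. There is a constant $\tau_0>0$ such that, for every fixed $\tau\in(0,\tau_0)$, the merged partition equals the partition into communities with probability tending to one. In particular, the number of cores is consistent for $K_0$.
\end{thm}

The constant $D$ cannot be improved, even by a procedure that knows the model.

\begin{prop}[lower bound]\label{prop:lower}
Let $\hat e$ be a labelling with values in $\{1,\dots,k_n\}$, computed from $A$, $\mu$, $W$, $\rho$ and independent randomness. For every $\eps>0$, with probability tending to one,
\[
\ell(\hat e,Z)\ge n\ee^{-(D+\eps)\la}-k_n\log K_0-\log n .
\]
\end{prop}

For analytic kernels these results cover both sides of the threshold. If $\limsup D\la/\log n<1$, then a draw from the standard posterior has impurity
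\begin{equation}\label{eq:exponent}
\ell(e,Z)=n\exp\bigl(-(1+o_P(1))D\la\bigr),
\end{equation}
and no labelling with $n^{o(1)}$ classes has a better exponent. If $\liminf D\la/\log n>1$, then the standard posterior misplaces $O(L)$ nodes and the truncated posterior misplaces none. For kernels that are only Lipschitz, \eqref{eq:exponent} holds when $\limsup D\la/\log n<1/(2d+1)$.

For a true SBM, the condition in Theorem~\ref{thm:strong}(i) is the threshold of \citet{AS}. \citet{CL} showed that maximum likelihood attains it when the number of classes is known and their sizes are bounded below. For a variant of the estimator of \citet{vdP} they require $D\la/\log n\ge1+K_0^2$. With an unknown number of classes, \citet{Geng} treat homogeneous block models and \citet{Jiang} diagonally dominant ones. \citet{Papamichalis} compare the evidence of partitions under homogeneous and degree-corrected likelihoods, and design priors that avoid cutting a community along its degrees. Our results show that for the plain SBM such cuts are harmless and can be undone afterwards.

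Under heterogeneity, \citet{GMZZ18} found the minimax exponent for assortative degree-corrected models, together with an efficient algorithm. \citet{Dreveton} found the optimal exponent for the popularity-adjusted model, with the parameters of a node held fixed when its label is changed. In \eqref{eq:D} both positions vary, because they are unknown. Proposition~\ref{prop:lower} adapts the testing arguments of this literature to the loss $\ell$. The main point here is that the bound is reached by a posterior that contains no model of the heterogeneity.

The reason is the following. Summarize each node by its numbers of neighbours in finitely many groups of reference nodes. Under the true model the summaries of different communities occupy separate regions, with a nearly empty gap between them. In a block model, the summaries of one class follow a product of log-concave laws. Such a law cannot charge two regions without putting far more mass in the gap than in the lighter of the two. By \eqref{eq:transfer}, the fitted model must agree with the data that the gap is nearly empty, and so none of its classes can straddle it. This argument never identifies the fitted parameters. It leaves $O(L)$ nodes unaccounted for, and these are handled by a leave-one-out argument, which is the only place where the truncation is used. The summaries and the sample splitting derive from the degree profiling of \citet{AS}. Leaving out one node is familiar from \citet{GMZZ18}, where it is a step of the algorithm. Here these devices appear only in the analysis.

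\section{Application}\label{sec:app}

\subsection{Degree-corrected networks}

Let a node of community $a$ carry a degree parameter $\xi$, drawn from any law with compact support in $(0,\infty)$, and let $W=\xi\xi'w_{ab}$ with all $w_{ab}>0$. If the supports are translated to disjoint intervals of the line, then $W$ is analytic with $d=1$. Thus $L=O(\log^7n)$ when $\la=O(\log n)$.

Consider two equally likely communities with $w_{11}=w_{22}=w_{\rm in}$ and $w_{12}=w_{\rm out}\ne w_{\rm in}$. Let $\xi$ have the same law in both, with mean one and smallest support point $\xi_-$. For $t=1/2$ the integral in \eqref{eq:D} is
\[
\tfrac14(\xi+\xi')(w_{\rm in}+w_{\rm out})-\sqrt{\xi\xi'w_{\rm in}w_{\rm out}}\ \ge\ \tfrac12\sqrt{\xi\xi'}\,\bigl(\sqrt{w_{\rm in}}-\sqrt{w_{\rm out}}\bigr)^2 .
\]
For $\xi=\xi'$ there is equality, and $t=1/2$ is the maximizer by symmetry and concavity. Hence
\[
D=\tfrac12\,\xi_-\bigl(\sqrt{w_{\rm in}}-\sqrt{w_{\rm out}}\bigr)^2 ,
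\]
which agrees with the exponent that \citet{GMZZ18} attain with degree correction. The spread of the degrees enters only through $\xi_-$, however large the constant ratio between hubs and other nodes.

If the law of $\xi$ has infinite support, then in the setting of Theorem~\ref{thm:strong} the number of occupied classes tends to infinity. Indeed, by Lemma~\ref{lem:fit}, well-fitted nodes near positions with different rows $W(x,\cdot)$ cannot share a class. So the posterior of $K$ does not estimate the number of communities, and every sufficiently varied community is cut into several classes. A network of 34 nodes is far from any limit, but this is the pattern that \citet{vdP} saw in the karate club.

\subsection{Other models}

In the popularity-adjusted model a node of community $a$ has a popularity $\xi_b$ in each community $b$, and its kernel value with a node of community $b$ is $\xi_b\xi'_a$. This is analytic when the popularities lie in a compact subset of $(0,\infty)$. More generally, a kernel $\sum_{k\le d}\pm\phi_k(x)\phi_k(y)$ with bounded measurable $\phi_k$ becomes bilinear when $(\phi_1,\dots,\phi_d)$ is used as the position. All such kernels are covered, provided that they are bounded away from zero and $D>0$.

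Distance kernels in the spirit of \citet{Hoff} are covered too. The kernel $\exp(-|x-y|^2)$ is analytic and $\exp(-|x-y|)$ is Lipschitz. The communities need not be convex; two concentric circles are allowed.

\section{Discussion}\label{sec:disc}

A prior on the number of classes turns the Bayesian SBM into a nonparametric method for community detection. Its classes should be read as the cells of a histogram, and the communities as the connected pieces of the co-clustering matrix.

Several questions remain. We do not know whether the truncation in Theorem~\ref{thm:strong}(i) is necessary. Without it, between the threshold and $\la=\log^3n$, we only prove that the number of errors is polylogarithmic. The constant $\tau_0$ depends on the model, and a data-driven choice of $\tau$ would be useful. Our theorems concern the posterior distribution, and do not imply the same properties for its mode. The bounds on $W$ exclude power-law degrees. Finally, we make no claim about the time needed to sample from the posterior.

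\appendix
\section{Proofs}

We first fix some conventions. We then prove Theorem~\ref{thm:rate} and its supporting lemmas, next Proposition~\ref{prop:lower}, and last Theorems~\ref{thm:strong} and~\ref{thm:merge} and their supporting lemmas.

All statements are for large $n$, and $C$ denotes constants that may change from line to line. An event is \emph{negligible} if its $\PP$-probability is $O(n^{-k})$ for every $k$. For a sum $N$ of independent Bernoulli variables with mean $m$, Chernoff's bound gives, for $t>0$,
\begin{equation}\label{eq:bin}
\Pr(N\ge2m+t)\le \ee^{-t},\qquad \Pr(N\le m/2-t)\le \ee^{-t},\qquad \Pr(N\ge t)\le(\ee m/t)^t .
\end{equation}
Note that $\log n\ll\Delta\le L\ll n$. The event that some degree exceeds $\Delta$ is negligible by \eqref{eq:bin}. Thus \eqref{eq:transfer} yields the following principle.
\begin{itemize}
\item[(T)] An event defined in terms of $(\theta,e,A)$ is negligible if its intersection with $\{\text{all degrees}\le\Delta\}$ has $\QQ$-probability $O(n\ee^{-2L})$.
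\end{itemize}
In particular, $\{K>2L\}$ is negligible. Hoeffding's inequality and compactness give a second fact.
\begin{itemize}
\item[(U)] For each $r>0$ there is $\kappa(r)\in(0,1)$ such that the following holds for any fixed set $V$ of at least $n/2$ nodes, outside a negligible event. Every ball of radius $r$ centred in $\X$ contains at least $\kappa(r)n$ of the $X_j$, $j\in V$. Moreover, the average over $j\in V$ of $h_t(W(x,X_j),W(y,X_j))$ is within $r$ of its expectation, uniformly in $t,x,y$.
\end{itemize}

We shall also apply our results to the graph with one or two specified nodes deleted, keeping $\rho$, $\la$, $L$ and the prior as they are. The proofs are the same.

For a symmetric matrix $T$ indexed by a set of nodes, put
\[
\|T\|_1=\sum_{i<j}|T_{ij}|,\qquad \|T\|_{(k)}=\max_{u,s}\sum_{i<j}T_{ij}s_{u_iu_j},
\]
where $u$ ranges over labellings with values in $\{1,\dots,k\}$ and $s$ over symmetric $k\times k$ matrices of signs. This is a seminorm with $\|T\|_{(k)}\le\|T\|_1$. Equality holds if $T$ is constant on the blocks of a partition of the nodes into at most $k$ parts. We write $W_X$ for the matrix $(W(X_i,X_j))$, and $A_V$ for the graph induced on $V$.

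\subsection{The error rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\eps\in(0,D)$, and take the constants $J,M,B,\delta$ of Lemma~\ref{lem:regions} below. Divide the nodes into $J$ fixed folds whose sizes differ by at most one. A \emph{split} is a pair $(F,V)$, where $F$ is the union of two folds and $V$ is its complement. There are fewer than $J^2$ splits, and any two nodes lie in $F$ for some split.

Fix a split. Lemma~\ref{lem:regions} supplies a grouping $u$ of $V$, profiles $Y_i$ for $i\in F$, and regions $G_1,\dots,G_{K_0}$. Call $G_0=\mathbb N_0^M\setminus\bigcup_{a\ge1}G_a$ the \emph{gap}. By part (b) of that lemma and \eqref{eq:bin}, outside a negligible event,
\begin{equation}\label{eq:Nstar}
N_*:=\#\{i\in F:Y_i\notin G_{Z_i}\}\le2n\ee^{-(D-\eps)\la}+L .
\end{equation}

Let $f_c$ be the law that the fitted model assigns to the profile of a node of class $c$. Its coordinates are independent, and the $l$th is a sum of independent Bernoulli$(P_{ce_j})$ variables over the $j\in V$ with $u_j=l$. Let $\sigma(c)$ be the smallest $a\ge1$ that maximizes $f_c(G_a)$, and put
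\[
b_0=\sum_c\pi_cf_c(G_0),\qquad b_1=\sum_c\pi_c\sum_{a\ge1,\ a\ne\sigma(c)}f_c(G_a).
\]
These objects depend on $(\theta,e_V,A_V,X_V)$ only. By Lemma~\ref{lem:gap} there is a constant $\gamma>0$ such that always
\begin{equation}\label{eq:b1b0}
b_1\le \ee^{-\gamma\la}b_0 .
\end{equation}

Let $N_0$ be the number of $i\in F$ with $Y_i\in G_0$, and $N_1$ the number with $Y_i\notin G_0\cup G_{\sigma(e_i)}$. The family $(G_a)$ belongs to a list of bounded length that is determined by $A_V$. For each family in the list, the corresponding $b_0,b_1,N_0,N_1$ are functions of $(\theta,e,A)$. Under $\QQ$, given $(\theta,e_V,A_V)$, the pairs $(e_i,Y_i)$, $i\in F$, are independent with mass function $\pi_cf_c(y)$. So $N_0$ and $N_1$ are binomial, with means $|F|b_0$ and $|F|b_1$. By \eqref{eq:bin}, a union bound over the list, and (T), outside a negligible event
\begin{equation}\label{eq:gof}
|F|\,b_0\le2N_0+4L,\qquad N_1\le2|F|\,b_1+2L
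\end{equation}
for every family in the list, and hence for the actual one.

Since $N_0\le N_*$, it follows that $N_1\le4N_*+10L$. A node $i\in F$ with $\sigma(e_i)\ne Z_i$ is counted in $N_*$ or in $N_1$. Therefore
\begin{equation}\label{eq:onF}
\#\{i\in F:\sigma(e_i)\ne Z_i\}\le10n\ee^{-(D-\eps)\la}+15L .
\end{equation}

The map $\sigma$ depends on the split, so we still have to combine the splits. Let $N(c,t,a)$ be the number of nodes in class $c$, fold $t$ and community $a$. For each $c$ let $(t_c,a_c)$ maximize this number. Given $t$ and $a\ne a_c$, take a split whose set $F$ contains the folds $t$ and $t_c$. Whatever its value $\sigma(c)$, at least $N(c,t,a)$ nodes of class $c$ are counted in \eqref{eq:onF}. So the map $c\mapsto a_c$ makes at most $JK_0$ times as many errors as the sum of \eqref{eq:onF} over all splits. This gives $\ell(e,Z)\le Cn\ee^{-(D-\eps)\la}+CL$ outside a negligible event.

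The first factor $C$ can be absorbed in the exponent, because $\eps$ is arbitrary and $\la\to\infty$. The theorem follows by Markov's inequality.
\end{proof}

\begin{lem}\label{lem:norm}
Let $A$ be a graph on at most $n$ nodes with independent edges, whose matrix of means $\Omega$ satisfies $\|\Omega\|_1\le C_1n\la$. If $2\le k\le\sqrt n$ and $\log k\le\la$, then $\|A-\Omega\|_{(k)}\le Cn\sqrt{\la\log k}$ with probability at least $1-\ee^{-n}$, where $C$ depends on $C_1$ only.
\end{lem}

\begin{proof}
There are at most $k^n2^{k^2}\le k^{2n}$ pairs $(u,s)$. By Bernstein's inequality, each of the corresponding sums exceeds $Cn\sqrt{\la\log k}$ with probability at most $\exp(-C^2n\log k/(2C_1+C))$. This is at most $k^{-4n}$ for large $C$.
\end{proof}

\begin{lem}\label{lem:regions}
For every $\eps\in(0,D)$ there are integers $J\ge6$ and $M$, and constants $B,\delta>0$, with the following property. For each fixed set $V$ of at least $(1-3/J)n$ nodes there are a grouping $u\in\{1,\dots,M\}^V$, determined by $A_V$, and a family of sets $G_1,\dots,G_{K_0}$, determined by $(A_V,X_V)$, such that:
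\begin{enumerate}[label=(\alph*)]
\item The family belongs to a list of bounded length that is determined by $A_V$. Every family in the list consists of subsets of $\mathbb N_0^M\cap[0,B\la]^M$ at mutual $\ell_1$-distance at least $\delta\la$.
\item For $i\notin V$ define the profile $Y_i=\bigl(\sum_{j\in V:u_j=l}A_{ij}\bigr)_{l\le M}$. Outside a negligible event determined by $(A_V,X_V)$, for all $i\notin V$,
\[
\PP(Y_i\notin G_{Z_i}\mid X,A_V)\le \ee^{-(D-\eps)\la}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
In this proof $C$ depends on $W$ only. Fix a small $\eta>0$. Let $\N$ be the union of finite $\eta$-nets of the sets $\X_a$, and let $z_1,\dots,z_M$ be a $\kappa\eta$-net of $\X$, where $\kappa=\kappa(\eta)$ and $M\ge2$.

For a grouping $u$ put $W_u=(W(z_{u_i},z_{u_j}))_{i,j\in V}$. Choose $u$ to minimize $\|A_V-\rho W_u\|_{(M^2)}$, and let $u^*$ send each node to a point $z_l$ nearest to its position. The matrix $W_u-W_{u^*}$ is constant on the blocks of a partition into $M^2$ parts. Hence, with all matrices restricted to $V$,
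\[
\rho\|W_u-W_{u^*}\|_1\le2\|A_V-\rho W_{u^*}\|_{(M^2)}\le2\|A_V-\rho W_X\|_{(M^2)}+2\rho\|W_X-W_{u^*}\|_1 .
\]
By Lemma~\ref{lem:norm} the first term on the right is $o(\rho n^2)$ outside a negligible event, and then $\|W_u-W_X\|_1\le C\kappa\eta n^2$.

Let $x\in\N$. By (U), at least $\kappa n$ nodes of $V$ lie within distance $\eta$ of $x$. For one of them, the corresponding row of $W_u-W_X$ has absolute sum at most $C\eta n$. So if $k(x)$ minimizes $\sum_{j\in V}|W(z_k,z_{u_j})-W(x,X_j)|$ over $k$, and $v_x(l)=W(z_{k(x)},z_l)$, then
\begin{equation}\label{eq:rows}
\sum_{j\in V}|v_x(u_j)-W(x,X_j)|\le C\eta n .
\end{equation}

Put $B=D+2w_+$, and define
\begin{gather*}
s_x(y)=\sum_{l\le M}y_l\log v_x(l)-\rho\sum_{j\in V}v_x(u_j),\\
G_a=\Bigl\{y\in\mathbb N_0^M\cap[0,B\la]^M:\ \max_{x\in\N\cap\X_a}s_x(y)\ge\max_{x\in\N\setminus\X_a}s_x(y)+\eta\la\Bigr\}.
\end{gather*}
Given $A_V$, the family is determined by the map $x\mapsto k(x)$, for which there are $M^{|\N|}$ possibilities. In every case the functions $s_x$ are Lipschitz for the $\ell_1$-distance, with constant $C_2=1+|\log w_-|+|\log w_+|$. This proves (a), with $\delta=\eta/C_2$.

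For (b), let $X_i\in\X_a$. Take $x\in\N\cap\X_a$ within distance $\eta$ of $X_i$, and any $x'\in\N\setminus\X_a$. Write $v_j=v_x(u_j)$ and $v_j'=v_{x'}(u_j)$. For $t\in[0,1]$,
\[
\log\E\bigl[\ee^{t(s_{x'}(Y_i)-s_x(Y_i))}\mid X,A_V\bigr]\le\rho\sum_{j\in V}\Bigl[W(X_i,X_j)\bigl((v_j'/v_j)^t-1\bigr)-t(v'_j-v_j)\Bigr].
\]
The bracket is Lipschitz in $(v_j,v_j')\in[w_-,w_+]^2$. At $v_j=W(X_i,X_j)$ and $v'_j=W(x',X_j)$ it equals $-h_t(W(x',X_j),W(X_i,X_j))$. Choose the $t$ that attains $D(x',X_i)$. By \eqref{eq:rows} and (U), the right side is then at most $-(D-C\eta-C/J)\la$.

By \eqref{eq:bin}, the profile $Y_i$ leaves $[0,B\la]^M$ with probability at most $\ee^{-D\la}$. Markov's inequality and a union bound over $x'$ therefore give
\[
\PP(Y_i\notin G_a\mid X,A_V)\le|\N|\,\ee^{\eta\la-(D-C\eta-C/J)\la}+\ee^{-D\la}.
\]
It remains to take $\eta$ small and $J$ large.
\end{proof}

\begin{lem}\label{lem:gap}
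Given $M,B,\delta$, there is $\gamma>0$ such that the following holds for large $\la$. Let $G_1,\dots,G_{K_0}\subset\mathbb N_0^M\cap[0,B\la]^M$ have mutual $\ell_1$-distance at least $\delta\la$, and let $G_0$ be the complement of their union in $\mathbb N_0^M$. Let $f$ be the law of a vector with independent coordinates, each a finite sum of independent Bernoulli variables with parameters in $(0,1)$. Then
\[
\min_{b\ge1}\sum_{a\ge1,\ a\ne b}f(G_a)\le \ee^{-\gamma\la}f(G_0).
\]
\end{lem}

\begin{proof}
Let $g$ be the mass function of one coordinate, and $m$ a mode of $g$. The generating polynomial of $g$ has only real roots. By Newton's inequalities, $kg(k)/g(k-1)$ is nonincreasing in $k\ge1$ on the support. Comparing with its values at $m$ and $m+1$ gives, for $k$ in the support,
\begin{equation}\label{eq:newton}
\frac{g(k+1)}{g(k)}\ge\frac m{k+1}\quad\text{if }k<m,\qquad\quad\frac{g(k-1)}{g(k)}\ge\frac k{m+1}\quad\text{if }k>m .
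\end{equation}

Let $y^*$ be the vector of modes. At most one of the regions is at distance less than $\delta\la/2$ from $y^*$. Let $G_b$ be this region, or any region if there is none. Take $a\ne b$ and $y\in G_a$ with $f(y)>0$. Walk from $y$ towards $y^*$ in unit steps, always moving a coordinate in which the difference from $y^*$ is largest. Stop when the distance to $G_a$ first equals $s=\lfloor\delta\la/4\rfloor$. This takes at least $s$ steps, and the end point lies in $G_0$.

Every point of the walk has coordinates at most $(B+\delta)\la$, and is at distance at least $\delta\la/4$ from $y^*$. So the coordinate being moved differs from its mode by at least $\delta\la/(4M)$. By \eqref{eq:newton}, each step multiplies $f$ by at least $1+c_0$, where $c_0=\delta/(8M(B+\delta))$. Hence $f(y)\le(1+c_0)^{-s}f(G_0)$. Now sum over the at most $(B\la+1)^M$ points $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:evidence}]
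Fix a graph $A$ with degrees at most $\Delta$. For a probability measure $\nu$ on $\X$, let $p_\nu(A)$ be the probability of $A$ when the positions have law $\nu$. This is an integral over $x_1,\dots,x_n$. As a function of one position $x_i=x$, the integrand is proportional to
\[
\phi(x)=\prod_{j\ne i}\bigl(\rho W(x,x_j)\bigr)^{A_{ij}}\bigl(1-\rho W(x,x_j)\bigr)^{1-A_{ij}} .
\]
Suppose that $\int\phi\,d\nu\ge\chi\int\phi\,d\mu$ for all $i$ and all $x_j\in\X$. Replacing $\mu$ by $\nu$ in one coordinate at a time then gives $p_\nu(A)\ge\chi^np(A)$. We construct such a $\nu$ with few atoms.

\emph{Lipschitz kernels.} Partition $\X$ into $O(h^{-d})$ cells of diameter at most $h=n^{-1/(2d+1)}$, and move the mass of each cell to one of its points. Within a cell, the logarithm of an edge factor of $\phi$ varies by $O(h)$, and that of any other factor by $O(\rho h)$. So we can take $\chi=\ee^{-C\Delta h}$, with $K_*=O(h^{-d})$ atoms.

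\emph{Analytic kernels.} By compactness there is $r_0>0$ such that, for all $x_0,y\in\X$, the function $W(\cdot,y)$ extends holomorphically to the complex ball of radius $r_0$ around $x_0$, with a uniform bound. On the complex ball of radius $1/\Delta$, the relative change of an edge factor of $\phi$ is therefore $O(1/\Delta)$, and that of any other factor is $O(\rho/\Delta)$. There are at most $\Delta$ edge factors, so on this ball
\[
\phi(x_0)/C_1\le|\phi|\le C_1\phi(x_0).
\]

Partition $\X$ into $O(\Delta^d)$ Borel cells of diameter at most $1/(2\Delta)$. Let $U$ be a cell and $x_0\in U$. Let $\phi_s$ be the Taylor polynomial of $\phi$ at $x_0$ of degree $s=\lceil2\log_2n\rceil$. For $x$ in the closure $\bar U$, Cauchy's estimates for $t\mapsto\phi(x_0+t(x-x_0))$ on the disc $|t|\le2$ give
\[
|\phi(x)-\phi_s(x)|\le C_12^{-s}\phi(x_0).
\]
By Carath\'eodory's theorem there is a measure $\nu_U$ on $\bar U$, with at most $(s+1)^d$ atoms, that gives the same integral as $\mu|_U$ to every polynomial of degree at most $s$. It does not depend on $\phi$, and
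\[
\int\phi\,d\nu_U\ge\int_U\phi\,d\mu-2C_12^{-s}\phi(x_0)\mu(U)\ge\bigl(1-2C_1^2n^{-2}\bigr)\int_U\phi\,d\mu .
\]
Thus $\nu=\sum_U\nu_U$ has $K_*=O((\Delta\log n)^d)$ atoms, and $\chi^n\ge1/2$.

\emph{Prior mass.} In both cases $p_\nu$ is the law of an SBM with $K_*\le n$ classes, proportions $\pi^*$, and edge probabilities $P^*_{cc'}\in[\rho w_-,\rho w_+]$. Consider the parameters with
\[
K=K_*,\qquad \pi_c\ge\Bigl(1-\frac1n\Bigr)\pi_c^*+\frac1{2nK_*},\qquad P^*_{cc'}\le P_{cc'}\le\Bigl(1+\frac1{n^2}\Bigr)P^*_{cc'} .
\]
Each of them gives $A$ probability at least $(1-1/n)^n(1-n^{-2})^{n^2/2}p_\nu(A)\ge p_\nu(A)/8$.

The admissible $\pi$ form a simplex of volume $(2n)^{1-K_*}/(K_*-1)!$, on which the Dirichlet density is at least $n^{-CK_*}$. Each interval for $P_{cc'}$ has beta probability at least $n^{-C}$. Truncation only increases this probability once $\omega_n\le\rho w_-$. Finally, $K=K_*$ has prior probability at least $n^{-CK_*}$. Hence $q(A)\ge\exp(-CK_*^2\log n)\,\chi^np(A)$, which gives \eqref{eq:L}.
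\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may condition on the independent randomness. Let $F$ consist of the first $\lfloor n/\la^2\rfloor$ nodes. For pairs in $F$ write $A_{ij}=A'_{ij}A''_{ij}$, where, given $X$, all factors are independent Bernoulli variables, with means $\rho w_+$ and $W(X_i,X_j)/w_+$ respectively. Then $A'$ is independent of $X$. Let $F'\subset F$ be the set of isolated nodes of $A'$. Since $\E|F\setminus F'|\le w_+|F|/\la$, we have $|F'|\ge|F|/2$ with probability tending to one.

Let $\mathcal F$ be generated by $A'$, the positions of the nodes outside $F'$, and the edges among these nodes. For $i\in F'$ put $R_i=(A_{ij})_{j\notin F}$. Given $\mathcal F$, the pairs $(X_i,R_i)$ are i.i.d., and the $R_i$ determine $A$. So the $Z_i$, $i\in F'$, are independent given $(\mathcal F,A)$. Put
\[
\eta_i=1-\max_a\PP(Z_i=a\mid\mathcal F,R_i),\qquad \bar\eta=\E(\eta_i\mid\mathcal F).
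\]
For each of the $K_0^{k_n}$ maps $\sigma$, the number $N_\sigma$ of $i\in F'$ with $\sigma(\hat e_i)\ne Z_i$ satisfies $\E(\ee^{-N_\sigma}\mid\mathcal F,A)\le\prod_{i\in F'}(1-\eta_i/2)$. Summing over $\sigma$, we obtain
\[
\E\bigl(\ee^{-\ell(\hat e,Z)}\mid\mathcal F\bigr)\le K_0^{k_n}\ee^{-|F'|\bar\eta/2}.
\]
Hence $\ell(\hat e,Z)\ge|F'|\bar\eta/2-k_n\log K_0-\log n$ with probability at least $1-1/n$.

It remains to bound $\bar\eta$ from below. By continuity there are sets $U,U'$ of positive $\mu$-measure, in different communities, such that $D(x,y)\le D+\eps/4$ on $U\times U'$. Let $p_x$ be the law of $R_i$ given $\mathcal F$ and $X_i=x$. Then
\[
\bar\eta\ge\int_U\int_{U'}\sum_R\min\bigl(p_x(R),p_y(R)\bigr)\,d\mu(y)\,d\mu(x).
\]
The function $\psi(t)=\log\sum_Rp_x^tp_y^{1-t}$ vanishes at $0$ and $1$, so $\psi'(t)=0$ for some $t\in(0,1)$. Under the product law $\ee^{-\psi(t)}p_x^tp_y^{1-t}$, the variable $T=\log(p_x/p_y)$ has mean zero and variance $O(\la)$. Since $\min(p_x,p_y)\ge p_x^tp_y^{1-t}\ee^{-|T|}$, Jensen's inequality shows that the sum over $R$ is at least $\exp(\psi(t)-C\sqrt\la)$. By (U), outside a negligible event and uniformly on $U\times U'$,
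\[
\psi(t)=-\rho\sum_{j\notin F}h_t\bigl(W(x,X_j),W(y,X_j)\bigr)+O(n\rho^2)\ge-(D+\eps/2)\la .
\]
Thus $|F'|\bar\eta/2\ge n\ee^{-(D+\eps)\la}$ with probability tending to one.
\end{proof}

\subsection{Strong consistency}

In this subsection the assumptions of Theorem~\ref{thm:strong} hold. Hence $\log n=O(\la)$ and $L\le\la^C$. Every $o(n)$ stands for a deterministic sequence that does not depend on the nodes considered.

Let $A^{-i}$ be the graph without node $i$, and let $R_i=(A_{ij})_{j\ne i}$. Let $p(R_i\mid X)$ be the true conditional mass function of this row. In the fitted model put
\begin{gather*}
g_c(R_i)=\prod_{l\ne i}P_{ce_l}^{A_{il}}(1-P_{ce_l})^{1-A_{il}},\qquad q(R_i\mid A^{-i})=\int\sum_c\pi_cg_c(R_i)\,d\Pi(\theta,e_{-i}\mid A^{-i}),\\
\Lambda_i=\frac{p(R_i\mid X)}{q(R_i\mid A^{-i})}.
\end{gather*}
Bayes's formula reads
\begin{equation}\label{eq:bayes}
d\Pi(\theta,e\mid A)=\frac{\pi_{e_i}g_{e_i}(R_i)}{q(R_i\mid A^{-i})}\,d\Pi(\theta,e_{-i}\mid A^{-i}).
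\end{equation}
Define a law $\PP_i$ in three steps. Draw $(X,A^{-i})$ from the true model, then $(\theta,e_{-i})$ from $\Pi(\cdot\mid A^{-i})$, and finally $(e_i,R_i)$ from the fitted model, that is, with mass function $\pi_cg_c(R)$. By \eqref{eq:bayes}, every event $E$ satisfies
\begin{equation}\label{eq:cavity}
\E\bigl[\1_E/\Lambda_i\bigr]=\PP_i(E).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Choose $\eps>0$ such that $n\ee^{-(D-\eps)\la}\to0$. We use the splits, the notation and the constant $\gamma$ from the proof of Theorem~\ref{thm:rate}. That proof uses the prior only through (T), so it applies to both priors.

Fix a split and a node $i\in F$, and let
\[
E_i=\{Y_i\in G_{Z_i},\ \sigma(e_i)\ne Z_i\}.
\]
Under $\PP_i$, the conditional probability of $E_i$ given $(X,A^{-i},\theta,e_{-i})$ is at most $b_1$. The conditioning variables are distributed as under $\PP$ for the graph without node $i$. By \eqref{eq:Nstar} and \eqref{eq:gof} for that graph, $b_0\le CL/n$ outside a negligible event. As $b_0\le1$, its expectation is at most $CL/n$. Now \eqref{eq:b1b0} gives
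\begin{equation}\label{eq:Pi}
\PP_i(E_i)\le CL\ee^{-\gamma\la}/n .
\end{equation}
Let $0<\zeta\le\gamma/10$. By \eqref{eq:cavity},
\begin{equation}\label{eq:onenode}
\PP\bigl(E_i,\ \Lambda_i\le \ee^{\zeta\la}\bigr)\le \ee^{\zeta\la}\,\PP_i(E_i)\le \ee^{-4\gamma\la/5}/n .
\end{equation}

Let $\mathcal E$ be the event that $N_*=0$ for every split and $\Lambda_i\le \ee^{\zeta\la}$ for every $i$. It is determined by $(X,A)$, and $\PP(\mathcal E)\to1$ by Lemmas~\ref{lem:regions} and~\ref{lem:pred}. Suppose that $\mathcal E$ occurs and $\ell(e,Z)>0$. Then $e_i=e_j$ for two nodes with $Z_i\ne Z_j$. For a split with $i,j\in F$, one of $E_i$ and $E_j$ occurs. Summing \eqref{eq:onenode} over nodes and splits, we find
\[
\E\bigl[\1_{\mathcal E}\,\Pi(\ell(e,Z)>0\mid A)\bigr]\le J^2\ee^{-4\gamma\la/5}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
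We have $\bar d/\la\to\bar w=\iint W\,d\mu\,d\mu$ in probability. Put $\tau_0=\gamma/(2\bar w)$, fix $\tau<\tau_0$, and let $\zeta=\min(\gamma/10,\tau\bar w/3)$. Take $r$ from Lemma~\ref{lem:pred}, and decrease it until it is smaller than the distance between any two communities. The statements below hold with probability tending to one.

\emph{The cores.} If $Z_i\ne Z_j$, then $S_{ij}\le \ee^{-\gamma\la/2}<\ee^{-\tau\bar d}$ by Theorem~\ref{thm:strong}. So no link joins two communities.

Call $i$ \emph{typical} if $\Lambda_i\ge \ee^{-\zeta\la}$. By \eqref{eq:cavity}, $\E[1/\Lambda_i]=1$. The expected number of other nodes is therefore at most $n\ee^{-\zeta\la}$, and their actual number is less than $n/\log n$. By Lemma~\ref{lem:pred}, a typical node $i$ has $S_{ij}\ge \ee^{-2\zeta\la}\ge \ee^{-\tau\bar d}$ for all but $o(n)$ of the nodes $j$ within distance $r$. By (U), two typical nodes within distance $r/2$ of each other are then linked to a common node. Also by (U), every ball of radius $r/8$ centred in $\X$ contains a typical node.

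Since $\X_a$ is connected, any two of its points are joined by a chain in $\X_a$ with steps at most $r/4$. It follows that all typical nodes of community $a$ lie in one component $\mathcal C_a$. The cores are exactly $\mathcal C_1,\dots,\mathcal C_{K_0}$.

\emph{The other nodes.} By Lemma~\ref{lem:pred} and (U), every node $i$ satisfies
\begin{equation}\label{eq:own}
\sum_{j\in\mathcal C_{Z_i}}S_{ij}\ge\tfrac12\kappa(r)\,n\,\ee^{-\zeta\la}\Lambda_i .
\end{equation}

For each pair $i\ne j$ choose a split with $i,j\in F$. Let $\Lambda_j^{-i}$ be the ratio $\Lambda_j$ computed in the graph $A^{-i}$. Let $\mathcal E_{ij}$ be the event that $Y_i\in G_{Z_i}$, $Y_j\in G_{Z_j}$ and $\Lambda_j^{-i}\le \ee^{\zeta\la}$. All these events hold simultaneously, because $N_*=0$ for every split and the last condition fails with probability $O(n^{-4})$ by Lemma~\ref{lem:pred}. By \eqref{eq:cavity},
\begin{align*}
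\E\bigl[\1\{\mathcal E_{ij},\,Z_i\ne Z_j\}\,S_{ij}/\Lambda_i\bigr]&=\PP_i(\mathcal E_{ij},\ Z_i\ne Z_j,\ e_i=e_j)\\
&\le\PP_i(E_i)+\PP_i\bigl(E_j,\ \Lambda_j^{-i}\le \ee^{\zeta\la}\bigr)\le2\ee^{-4\gamma\la/5}/n .
\end{align*}
Here we used \eqref{eq:Pi} for the first term. The event in the second term does not involve $(e_i,R_i)$, so it is bounded by \eqref{eq:onenode} for the graph $A^{-i}$.

Summing over all pairs and applying Markov's inequality gives $\sum_{j:Z_j\ne Z_i}S_{ij}\le n\ee^{-\gamma\la/2}\Lambda_i$ for all $i$ simultaneously. This is smaller than the bound in \eqref{eq:own}, so every remaining node is added to the core of its own community.
\end{proof}

Put $\omega=\omega_n$ in case (i) of Theorem~\ref{thm:strong}, and $\omega=n^{-2-6/\beta_1}$ in case (ii). Call a node $j$ \emph{well fitted} if
\[
\pi_{e_j}\ge\frac1{L\log n},\qquad\max_lP_{e_je_l}\le\frac12,\qquad\sum_{l\ne j}\bigl|P_{e_je_l}-\rho W(X_j,X_l)\bigr|\le\la^{3/5}.
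\]

\begin{lem}\label{lem:fit}
Outside an event of $\PP$-probability $O(n^{-5})$, all entries of $P$ are at least $\omega$, and all but $o(n)$ nodes are well fitted.
\end{lem}

\begin{proof}
We may restrict to the event $K\le2L$. In case (i) the first assertion holds by construction. In case (ii), the law of $P_{cc'}$ given $(K,e,A)$ is a beta law that is stochastically larger than $\mathrm{Beta}(\beta_1,\beta_2+n^2)$. It gives mass at most $C(n^2\omega)^{\beta_1}=Cn^{-6}$ to $[0,\omega]$, and there are at most $4L^2\le n$ entries.

Call a class \emph{light} if $\pi_c<1/(L\log n)$. The light classes have total weight at most $2/\log n$. By \eqref{eq:bin} and (T), they contain at most $4n/\log n+2L$ nodes, outside a negligible event.

Under $\QQ$, given $(\theta,e_l)$, the degree of node $l$ is binomial with success probability $\sum_c\pi_cP_{ce_l}$. If this exceeds $7L/n$, then the mean degree exceeds $2\Delta+4L$, and the degree is at most $\Delta$ with probability at most $\ee^{-2L}$. By (T), outside a negligible event, $\sum_c\pi_cP_{ce_l}\le7L/n$ for all $l$. So $P_{ce_l}\le7L^2\log n/n\le1/2$ whenever $c$ is not light.

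For the third condition, let $\Omega=(P_{e_ie_j})$. Let $\bar W$ be obtained from $W_X$ by rounding the positions to a $\la^{-1}$-net of $\X$, so that $\rho\|W_X-\bar W\|_1\le Cn$. The matrix $\Omega-\rho\bar W$ is constant on the blocks of a partition into at most $k=\lceil CL\la^d\rceil$ parts. Here $k\le\sqrt n$ and $\log k=O(\log\la)$. For a large constant $C$, consider the event
\[
\bigl\{\|A\|_1\le2w_+n\la,\ \ \|A-\Omega\|_{(k)}>Cn\sqrt{\la\log k}\bigr\}.
\]
Its $\QQ$-probability given $(\theta,e)$ is at most $\ee^{-n}$. This follows from Lemma~\ref{lem:norm} if $\|\Omega\|_1\le6w_+n\la$, and from \eqref{eq:bin} otherwise. So the event is negligible by (T). The event $\|A\|_1>2w_+n\la$ is negligible as well. Applying Lemma~\ref{lem:norm} also to the true model, we obtain outside a negligible event
\[
\|\Omega-\rho\bar W\|_1=\|\Omega-\rho\bar W\|_{(k)}\le\|\Omega-A\|_{(k)}+\|A-\rho W_X\|_{(k)}+Cn\le Cn\sqrt{\la\log\la}.
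\]
The same bound then holds for $\|\Omega-\rho W_X\|_1$. Hence at most $Cn\la^{-1/10}\sqrt{\log\la}$ nodes violate the third condition.
\end{proof}

\begin{lem}\label{lem:pred}
For every $\zeta>0$ there is $r>0$ such that the following holds for each node $i$, outside an event of probability $O(n^{-4})$. All but $o(n)$ of the nodes $j\ne i$ with $|X_j-X_i|\le r$ satisfy $S_{ij}\ge \ee^{-\zeta\la}\Lambda_i$, and moreover $\Lambda_i\le \ee^{\zeta\la}$.
\end{lem}

\begin{proof}
By \eqref{eq:bayes},
\begin{equation}\label{eq:Sij}
\frac{S_{ij}}{\Lambda_i}=\int T_j\,d\Pi(\theta,e_{-i}\mid A^{-i}),\qquad T_j=\frac{\pi_{e_j}g_{e_j}(R_i)}{p(R_i\mid X)} .
\end{equation}
Generate $(X,A)$ from the true model, and then draw $(\theta,e_{-i})$ from $\Pi(\cdot\mid A^{-i})$. Given $(X,A^{-i},\theta,e_{-i})$, the row $R_i$ still has law $p(\cdot\mid X)$. We condition on these variables, and assume that the conclusion of Lemma~\ref{lem:fit} holds for the graph $A^{-i}$.

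Put $H=\log(\rho w_+/\omega)$ and $k=\zeta\la/(4H)$. We claim that
\begin{equation}\label{eq:H}
1\le H\le C\la^{1/3},\qquad k\log\la/\log n\to\infty .
\end{equation}
In case (ii) this is clear, because $H$ is of order $\log n$. In case (i), $H=\log(w_+y)$ with $y=\la\log\log n/\log n$. We have $y\to\infty$ and $y\le\la$, which gives the first claim. Since $\log\la\ge\frac12\log\log n$, we also have $k\log\la/\log n\ge\zeta y/(8\log(w_+y))\to\infty$.

Let $j$ be well fitted, with $|X_j-X_i|\le r$. Call a node $l\ne i$ \emph{bad for $j$} if $l=j$ or $|P_{e_je_l}-\rho W(X_j,X_l)|>r\rho$. There are at most $1+\la^{3/5}/(r\rho)$ such nodes. The number of them that are adjacent to $i$ has conditional mean $O(\la^{3/5})$. By \eqref{eq:bin} and \eqref{eq:H}, it exceeds $k$ with probability at most
\[
\bigl(O(\la^{-1/15})\bigr)^k\le\la^{-k/20},
\]
which is negligible even after summing over $j$. Furthermore, for a constant $B'$ that does not depend on $r$, the degree of $i$ is at most $B'\la$ with probability $1-O(n^{-5})$.

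On these events we bound the factors of $g_{e_j}(R_i)/p(R_i\mid X)$, for small $r$ and with $C$ depending on $W$ only. An edge to a bad node contributes at least $-H$ to the logarithm, since $P_{e_je_l}\ge\omega$. An edge to any other node contributes at least $-Cr$. A non-edge to $l$ contributes at least $-2|P_{e_je_l}-\rho W(X_i,X_l)|$, since both probabilities are at most $1/2$. Hence
\[
\log T_j\ge-\log(L\log n)-kH-CrB'\la-2\bigl(\la^{3/5}+Cr\la+1\bigr)\ge-\zeta\la/2,
\]
provided that $r$ is small enough.

Let $N$ be the number of nodes $j\ne i$ within distance $r$ of $X_i$ for which $T_j<\ee^{-\zeta\la/2}$. We have shown that $N=o(n)$ with probability $1-O(n^{-5})$. By Markov's inequality, outside a set of values of $(X,A)$ of probability $O(n^{-4})$, the exceptional event has conditional probability at most $1/n$. Then $\E(N\mid X,A)=o(n)$. So for all but $o(n)$ of the nodes $j$ within distance $r$, the event $T_j\ge \ee^{-\zeta\la/2}$ has probability at least $1/2$ under $\Pi(\cdot\mid A^{-i})$. The first assertion now follows from \eqref{eq:Sij}. By (U) it applies to at least one node $j$, and $S_{ij}\le1$ gives the second.
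\end{proof}

\end{document}
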